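# On Bayes Procedures with Discontinuous Loss

Claude

*Autonomous unpublished manuscript*

## Summary

Schwartz extended Doob's consistency theorem to Bayes procedures whose loss is, in essence, continuous in the parameter uniformly over the decisions. We ask when this continuity can be dispensed with. For an integrable loss which is quasi-convex in a real decision, it is enough that the least loss be approachable within a countable set of decisions. In higher dimensions the answer depends on shape. Let $K$ be a convex body in $\mathbb R^d$. The translate of $K$ with the greatest posterior probability eventually covers the parameter almost surely, for every prior and every identifiable model with independent identically distributed observations, if and only if $K$ is a polytope. For any other $K$, a disc for instance, we construct a prior and a family of distributions indexed by their means in which, at every parameter value, the posterior is consistent and yet the Bayes region misses the parameter infinitely often with probability one. More generally, we determine all the bounded, nondecreasing, left continuous functions of a norm of the error for which Doob's theorem holds.

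## 1. Introduction

This paper concerns the loss actually incurred by Bayes procedures as observations accumulate, when the loss function has jumps.

In 1949 Doob [6] proved that in an identifiable model the Bayes estimators are consistent outside a set of prior measure zero. In 1965 Schwartz [11] carried the theorem over to decision problems. She calls a sequence of procedures consistent when its loss approaches the least possible loss. Her lemma 4.1 obtains this almost everywhere, and her lemma 4.2 obtains it wherever the posterior is consistent. Both rest on her condition (iii), which requires positive prior probability for the set of $\theta'$ near $\theta$ such that $|w(t,\theta')-w(t,\theta)|<\varepsilon$ for all decisions $t$ at once.

One of the simplest losses violates this condition at every $\theta$ which is not an atom of the prior. Fix a convex body $K$, announce a translate $t+K$, and lose one unit if it does not contain $\theta$. The Bayes procedure announces the translate of greatest posterior probability. Does this region eventually contain $\theta$?

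A translate centred at a consistent estimator certainly does. But the Bayes region need not be centred. It may put the bulk of the posterior at its very edge in order to collect a little more mass elsewhere. Averaged over the prior, its chance of missing tends to zero, but these chances need not be summable.

Convergence of Bayes estimators and best predictors for convex losses was studied by DeGroot and Rao [5], by Ando and Amemiya [1] and, for conditional medians, by Tomkins [12]. Recent theorems for general losses, such as those of Brand and Hendrey [3] and of Requadt, Li and Munk [9], assume that the loss is bounded away from zero outside neighborhoods of $\theta$, and conclude that the estimator approaches $\theta$. Convergence of the decision does not settle convergence of a discontinuous loss. The zero-one loss itself is classical (see Weiss and Wolfowitz [13] and Bassett and Deride [2]), but the work just cited lets the region shrink. We know of no earlier treatment of the question above.

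Section 3 contains two maximal inequalities for Bayes procedures, which replace continuity. In section 4 they yield Doob's theorem for polytopes, and an exact criterion for a class of integrable losses containing those quasi-convex in a real decision. Section 5 gives a finite example in which the Bayes risk is small although almost all of the prior mass is excluded at one time or another. It can be fitted to every convex body which is not a polytope. In section 6 the example is iterated to give a model in which the Bayes region fails at every parameter value, and the classification follows.

The negative result concerns the generality in which Doob's theorem is stated. It does not arise in models, such as the normal location model, whose Bayes risks are summable.

## 2. Basic assumptions and definitions

By an *identifiable model* we mean one satisfying the following assumption.

**A 1.** *The parameter space $\Theta$ and the range of an observation are Borel subsets of complete separable metric spaces. Given $\theta$, the observations $Z_1,Z_2,\dots$ are independent with common distribution $P^1_\theta$. The map $\theta\mapsto P^1_\theta$ is one-to-one, and $P^1_\theta(A)$ is a Borel function of $\theta$ for each Borel set $A$.*

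Let $P_\theta$ be the distribution of the whole sequence and $\lambda$ the prior. Let $P$ be the joint distribution of the parameter and the observations, and $E$ its expectation. Let $\mathfrak A_n$ be generated by $Z_1,\dots,Z_n$. Doob's theorem ([6]; see also [8] and section 3 of [11]) states that under A 1 the parameter is almost surely equal to a measurable function of the observations. Consequently, for each $\lambda$-integrable $f$,

$$E(f(\theta)\mid\mathfrak A_n)\to f(\theta)\quad\text{a.e. }(P)\text{ and in mean.}\tag{1}$$

The decisions form a measurable space $\Delta$. The loss $w(t,\theta)$ is nonnegative, jointly measurable, and normalized so that $\inf_t w(t,\theta)=0$. Let $\mathscr T_n$ be the set of $\mathfrak A_n$-measurable procedures with values in $\Delta$, and put

$$R(T)=E\,w(T,\theta),\qquad r_n=\inf_{T\in\mathscr T_n}R(T).$$

**Definition 1.** *A procedure $\beta_n\in\mathscr T_n$ is Bayes if $R(\beta_n)=r_n<\infty$. A sequence of procedures $\beta_n\in\mathscr T_n$ with finite risks is nearly Bayes if the numbers $e_n=R(\beta_n)-r_n$ have a finite sum.*

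Nearly Bayes sequences exist whenever the $r_n$ are finite. We write $\bar r_N=r_N+\sum_{n\ge N}e_n$, so that $\bar r_N=r_N$ for Bayes procedures.

**Definition 2.** *The sequence $\{\beta_n\}$ is strongly consistent at $\theta$ if $w(\beta_n,\theta)\to0$ a.e. $(P_\theta)$.*

This is Schwartz's notion. By Fubini's theorem it holds for $\lambda$-almost all $\theta$ exactly when $w(\beta_n,\theta)\to0$ a.e. $(P)$.

Let $K\subset\mathbb R^d$ be compact and convex with the origin in its interior. Put $\|x\|_K=\inf\{s>0:x\in sK\}$; symmetry is not required. The Euclidean norm is written $|x|$.

**Definition 3.** *A distance loss has $\Delta=\mathbb R^d$ and $w(t,\theta)=\ell(\|\theta-t\|_K)$, where $\ell$ is bounded, nondecreasing, left continuous and not identically zero, and $\ell(0)=0$. It has the Doob property if, for every identifiable model with $\Theta\subset\mathbb R^d$ and every prior $\lambda$, every sequence of Bayes procedures is strongly consistent a.e. $(\lambda)$.*

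For such a loss put $s_0=\max\{s:\ell(s)=0\}$ and $\bar\ell=\sup\ell$. The loss of the introduction corresponds to the indicator function of $(1,\infty)$.

## 3. Maximal inequalities for Bayes procedures

In this section $\{\mathfrak A_n\}$ may be any increasing sequence of $\sigma$-fields, and $\{\beta_n\}$ is any nearly Bayes sequence. The first lemma says that a statistician who adopts the current Bayes decision only at times of his own choosing does no worse than one who never revises.

**Lemma 3.1:** *Let $A_n\in\mathfrak A_n$ for $n>N$. Put $S_N=\beta_N$, and let $S_n$ equal $\beta_n$ on $A_n$ and $S_{n-1}$ off $A_n$. Then $R(S_n)\le\bar r_N$ for all $n\ge N$.*

*Proof:* Let $S'_n$ equal $S_{n-1}$ on $A_n$ and $\beta_n$ off $A_n$. Then
$$R(S_n)+R(S_n')=R(S_{n-1})+R(\beta_n).$$
Since $S'_n\in\mathscr T_n$, we have $R(S_n')\ge R(\beta_n)-e_n$. Hence $R(S_n)\le R(S_{n-1})+e_n$. ∎

**Theorem 3.1:** *Let $\Theta\subset\Delta=\mathbb R^d$ and let $C$ be an intersection of $\nu$ closed half-spaces. Suppose that $w(t,\theta)\ge c>0$ whenever $\theta-t\notin C$. Then*
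$$P\{\theta-\beta_n\notin C\text{ for some }n\ge N\}\le\nu\,\bar r_N/c.$$

*Proof:* Let $\{x:\langle u,x\rangle\le b\}$ be one of the half-spaces. Apply lemma 3.1, switching to $\beta_n$ exactly when $\langle u,\beta_n\rangle<\langle u,S_{n-1}\rangle$. Then $\langle u,S_M\rangle=\min_{N\le n\le M}\langle u,\beta_n\rangle$.

If $\langle u,\theta-\beta_n\rangle>b$ for some $n$ between $N$ and $M$, then $\langle u,\theta-S_M\rangle>b$, and so $w(S_M,\theta)\ge c$. This has probability at most $\bar r_N/c$. Let $M\to\infty$ and add over the half-spaces. ∎

For another class of losses the constant is absolute. Write $\operatorname{med}$ for the median of three numbers.

**A 2.** *There is a measurable map $\psi:\Delta^3\to\Delta$ such that, for all $t_1,t_2,t_3$ and $\theta$,*
$$w(\psi(t_1,t_2,t_3),\theta)\le\operatorname{med}\big(w(t_1,\theta),w(t_2,\theta),w(t_3,\theta)\big).$$

The median of three numbers is the least of their three pairwise maxima, and it lies between any two of the numbers. So A 2 holds, with $\psi=\operatorname{med}$, when $\Delta$ is a Borel subset of the line and $w$ is quasi-convex in $t$, that is,
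$$w(t,\theta)\le\max(w(t',\theta),w(t'',\theta))\quad\text{for }t'\le t\le t''.$$
Taking medians pointwise shows that A 2 also holds for any nondecreasing function of $\|\theta-t\|_\infty$, whether $\Delta$ is $\mathbb R^d$ or $C[0,1]$.

**Theorem 3.2:** *Under* A 2, $\;E\sup_{n\ge N}w(\beta_n,\theta)\le2\bar r_N$.

*Proof:* Put $W_n=w(\beta_n,\theta)$. Let $U_n$ and $V_n$ be the greatest and least of $W_N,\dots,W_n$. Fix $n>N$, and define $T_N=\beta_N$ and $T_j=\psi(T_{j-1},\beta_j,\beta_n)$ for $N<j<n$.

For $V\le U$ one has
$$\operatorname{med}\big(\operatorname{med}(V,x,U),y,x\big)=\operatorname{med}\big(\min(V,y),x,\max(U,y)\big),$$
as is seen by taking $x$ below, within and above $[V,U]$. Since $\operatorname{med}$ is nondecreasing in each argument, induction on $j$ gives $w(T_j,\theta)\le\operatorname{med}(V_j,W_n,U_j)$. Now $T_{n-1}\in\mathscr T_n$, so
$$E\operatorname{med}(V_{n-1},W_n,U_{n-1})\ge r_n=EW_n-e_n.$$
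On the other hand,
$$(U_n+V_n)-(U_{n-1}+V_{n-1})=W_n-\operatorname{med}(V_{n-1},W_n,U_{n-1}).$$
Thus $E(U_n+V_n)\le2R(\beta_N)+\sum_{j>N}e_j\le2\bar r_N$. Drop $V_n\ge0$ and let $n\to\infty$. ∎

The use of $U_n+V_n$ is adapted from Hajnal's lemma [7] on the union and intersection of maximum cliques of a graph. For squared error, theorem 3.2 is a version of Doob's $L^2$ maximal inequality.

## 4. Extension of Doob's theorem to discontinuous losses

Schwartz's condition (iii) will be replaced by the following.

**A 3.** *There is a countable set $D\subset\Delta$ such that $\inf_{t\in D}w(t,\theta)=0$ a.e. $(\lambda)$.*

**Lemma 4.1:** *If* A 1 *and* A 3 *hold and each $w(t,\cdot)$ is $\lambda$-integrable, then $r_n\to0$.*

*Proof:* Enumerate $D$ as $t_1,t_2,\dots$. Choosing the first of $t_1,\dots,t_k$ with least posterior expected loss shows that
$$r_n\le E\min_{i\le k}E(w(t_i,\theta)\mid\mathfrak A_n).$$
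By (1) the right side tends to $E\min_{i\le k}w(t_i,\theta)$. This tends to zero as $k\to\infty$, by dominated convergence. ∎

**Theorem 4.1:** *Fix $\Theta$, $\lambda$ and a loss satisfying* A 2*, with each $w(t,\cdot)$ $\lambda$-integrable. Then* A 3 *is necessary and sufficient in order that, in every identifiable model on $\Theta$, every nearly Bayes sequence be strongly consistent a.e. $(\lambda)$.*

*Proof:* Under A 3, lemma 4.1 gives $\bar r_N\to0$. Theorem 3.2 then gives $w(\beta_n,\theta)\to0$ a.e. $(P)$.

Conversely, let $\varphi$ be a Borel injection of $\Theta$ into $[0,1]$, and let the observations be Bernoulli with mean $\varphi(\theta)$. Take a nearly Bayes sequence. Each of its members has finitely many values. If it is consistent a.e. $(\lambda)$, the set of all these values serves as $D$. ∎

As an illustration, let $\theta\in(0,1]$ be the most that a buyer will pay and $t\in[0,1]$ the price asked. The revenue forgone is $w(t,\theta)=\theta-t\,1\{t\le\theta\}$. This loss is quasi-convex in $t$, satisfies A 3, and jumps at its minimum. Hence in any identifiable model the Bayes prices almost surely converge to $\theta$ and exceed it only finitely often.

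**Theorem 4.2:** *Let $w$ be a distance loss with $\ell(0+)=0$, and let $\{\beta_n\}$ be nearly Bayes in an identifiable model. Then a.e. $(P)$:*

(i) $\limsup\|\theta-\beta_n\|_K\le s_0$;

(ii) *if $s_0>0$, $\ell(s_0+)>0$ and $K$ is a polytope, then $w(\beta_n,\theta)=0$ for all large $n$.*

*Proof:* A 3 holds with $D=\mathbb Q^d$, so $\bar r_N\to0$. Given $s>s'>s_0$, choose a polytope $C$ with $s'K\subset C\subset sK$. Theorem 3.1 with $c=\ell(s')>0$ shows that almost surely $\theta-\beta_n\in sK$ for all large $n$. Letting $s$ decrease to $s_0$ along a sequence gives (i). For (ii) take $C=s_0K$ and $c=\ell(s_0+)$. ∎

Thus, whatever the shape of $K$, the Bayes region enlarged by any factor greater than one eventually covers $\theta$. The question is whether the enlargement is needed.

## 5. Examples

In the examples of this section the information is finite and is disclosed in a fixed order.

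**Example 1.** The constant in theorem 3.2 cannot be lowered. Let $\theta=1,2,3$ have probabilities proportional to $1-\eta,\ 2\eta,\ 1$. Let decision $0$ be correct for $\theta=1,2$ and decision $1$ for $\theta=3$, with unit loss for an error. Before any observation the Bayes decision is $0$. On learning that $\theta\ne2$ it becomes $1$. The probability of ever being wrong is therefore $(2-\eta)r_0$.

In example 1 the removal of a very small mass shifts the error onto a large one. The next example repeats this about $m^2$ times, while the least available loss never exceeds $2m$.

**Example 2.** Let $v_1,\dots,v_p$, $p\ge2$, be linearly independent unit vectors in $\mathbb R^d$. Let $u_1,\dots,u_m$, $m\ge2$, be unit vectors such that

$$-u_i=\sum_{l=1}^p\gamma_{il}v_l,\qquad\gamma_{il}>0,\qquad\rho_i=\gamma_{i1}/\gamma_{i2}\ \text{ is strictly increasing in }i.\tag{2}$$

To $\tau\in\mathbb R^d$ attach the coordinates $y_l=\langle v_l,\tau\rangle$. Every $y\in\mathbb R^p$ arises in this way. Put
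$$F_i(y)=\sum_l\gamma_{il}y_l/\gamma_{i2}=-\langle u_i,\tau\rangle/\gamma_{i2}.$$

Define $\xi_1=0$ and $\xi_{i+1}=\xi_i+2/(\rho_i+\rho_{i+1})$. Consider the grid of points
$$y(i,j)=(\xi_i,j,0,\dots,0),\qquad1\le i,j\le m,$$
and call $i+j$ the *level* of $y(i,j)$. We have
$$F_i(y(i',j'))=(\rho_i\xi_{i'}-i')+(i'+j').$$
The first term increases strictly with $i'$ up to $i'=i$, and decreases strictly afterwards. Hence, for a small enough $\omega>0$, the conditions
$$G_{ij}:\qquad F_i(y)\le F_i(y(i,j))-\omega$$
have two properties.

(a) Every grid point other than $y(i,j)$ whose level is at most $i+j$ satisfies $G_{ij}$ strictly.

(b) Every $y$ with $y\ge y(i,j)$ coordinatewise violates $G_{ij}$.

Now form a list of weighted conditions in the following order.

1. For $k=2,\dots,2m$ in turn, list a *small copy* of each $G_{ij}$ of level $k$, in order of increasing $i$, with weight $i/m^2$. Follow these by a *main copy* of each of the same conditions, with weight $1-i/m^2$.
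2. List the *outer conditions*. These are $y_1\ge\xi_i$ and $y_2\ge i$ for $i=2,\dots,m$, each of weight $1$, together with $y_1\ge\xi_1$, $y_2\ge1$ and $y_l\ge0$ for $3\le l\le p$, each of weight $2m$.
3. End with one condition $F_1(y)\le c$ of weight $m^{3/2}$, where $c$ is so large that all grid points satisfy it strictly.

The last entry serves only to keep the posterior concentrated in section 6.

The $b$-th entry of the list, $1\le b\le M$, is a half-space $H_b=\{\tau:\langle n_b,\tau\rangle\ge c_b\}$, where $n_b$ is one of the $u_i$ or $v_l$. Let $\Lambda_q(\tau)$ be the total weight of the entries $b>q$ with $\tau\notin H_b$.

**Lemma 5.1:** *Let $a$ be the position of the main copy of $G_{ij}$, and $q<a$ that of its small copy. There is a point $\tau_a$, on the boundary of no $H_b$, such that $\Lambda_q(\tau_a)\le2m-1$ and*
$$\Lambda_q(\tau)\ge\Lambda_q(\tau_a)+m^{-2}\qquad\text{for all }\tau\in H_a.$$

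*Proof:* Put $k=i+j$. Among the entries after the $q$-th, the total weight of $G_{i'j'}$ is $0$ if its level is below $k$. It is $1-i'/m^2$ if its level is $k$ and $i'\le i$, and it is $1$ in the remaining cases.

Let $\tau_a$ have coordinates $y(i,j)+(\epsilon,\dots,\epsilon)$, with $\epsilon>0$ small and chosen to avoid all boundaries. By (a) and (b), the only remaining grid condition which it violates is $G_{ij}$. It also violates $2m-k$ outer conditions of weight one, and nothing else. Thus
$$\Lambda_q(\tau_a)=2m-k+1-i/m^2\le2m-1.$$

Let $\tau\in H_a$ have coordinates $y$. If it violates an outer condition of weight $2m$, the inequality is clear. Otherwise let $y(i',j')$ be the greatest grid point which is at most $y$ coordinatewise, and put $k'=i'+j'$. The outer conditions contribute $2m-k'$ to $\Lambda_q(\tau)$.

If $k'<k$, this contribution is already at least $\Lambda_q(\tau_a)+i/m^2$.

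If $k'\ge k$, there is a grid point at or below $y(i',j')$ on each of the levels $k,\dots,k'$. By (b), $\tau$ violates the corresponding conditions. Those of level above $k$ contribute $k'-k$. The one of level $k$ is not $G_{ij}$, because $\tau\in H_a$, so it contributes at least $1-(i-1)/m^2$. The total is at least $\Lambda_q(\tau_a)+m^{-2}$. ∎

So if the entries are struck from the list one at a time, each main copy is at some moment violated by every minimizer of the remaining weight. We now turn half-spaces into parameter values by magnifying the boundary of $K$.

**Lemma 5.2:** *Let $w$ be a distance loss with $s_0=1$ and $\ell(1+)=1$, and suppose that $K$ is not a polytope. For every $\alpha>0$ there are points $z_1,\dots,z_M$, positive probabilities $\mu_1,\dots,\mu_M$, a set $I$ of indices, and numbers $\delta,\eta>0$ with the following properties.*

(i) $\sum_{a\notin I}\mu_a\le\alpha$, *and $|z_a|<\alpha$ for $a\in I$.*

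(ii) *For every $q<M$, the conditional $\mu$-probability that $|z_b|\ge\alpha$, given $b>q$, is at most $\alpha$.*

(iii) *To each $a\in I$ correspond an index $q$, $1\le q<a$, and a decision $t_a$ such that*
$$\sum_{b>q}\mu_b\,[\,w(t,z_b')-w(t_a,z_b')\,]\ge\eta$$
*whenever $|z_b'-z_b|\le\delta$ for all $b$ and $t+K$ contains a point within $\delta$ of $z_a$.*

*Proof:* Call a boundary point $x$ of $K$ regular if it has a unique outer unit normal $n$. At such a point, $\langle n,y\rangle<0$ implies that $x+\varepsilon y$ is interior to $K$ for all small $\varepsilon>0$. Otherwise a hyperplane separating this ray from the interior would be a second supporting hyperplane at $x$.

*Choice of normals.* A convex body is the intersection of its supporting half-spaces at regular points ([10], theorem 18.8). The set of normals at regular points is therefore infinite, since $K$ is not a polytope. It generates $\mathbb R^d$ as a convex cone, since $K$ is bounded, and hence some finite subset of it does so too.

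Take a convergent sequence of regular points with distinct normals $u_i$, and let $x_\infty$ be its limit. By Carathéodory's theorem each $-u_i$ is a combination, with positive coefficients $\gamma_{il}$, of linearly independent members of the finite subset. Along a subsequence these members are the same vectors $v_1,\dots,v_p$.

No two of the coefficient vectors are proportional. Hence $p\ge2$ and, after renumbering the $v_l$, the ratio $\gamma_{i1}/\gamma_{i2}$ takes infinitely many values. For any $m$ we can thus find normals $u_1,\dots,u_m$ satisfying (2) which belong to regular points within $\alpha/2$ of $x_\infty$.

*Choice of weights.* Form the list of example 2. Let $I$ be the set of positions of the main copies, and let $\mu_b$ be the weights divided by their total $W\ge m^2$. The entries outside $I$ weigh $O(m^{3/2})$. The outer conditions weigh at most $2(d+1)m$, and the last entry weighs $m^{3/2}$. Fix $m$ so large that $\sum_{a\notin I}\mu_a\le\alpha$ and $2(d+1)m\le\alpha m^{3/2}$.

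*Choice of points.* Let $x_b$ be a regular point with normal $n_b$, taken within $\alpha/2$ of $x_\infty$ when $n_b$ is listed as one of the $u_i$. Choose $\kappa>0$ so that $\langle n_b,\tau_a\rangle>c_b+\kappa$ whenever $a\in I$ and $\tau_a\in H_b$. Put
$$z_b=x_b-x_\infty+\varepsilon(c_b+\kappa)n_b,\qquad t_a=-x_\infty+\varepsilon\tau_a.$$
For small $\varepsilon$ we have $|z_b|<\alpha$ except possibly for the outer conditions. This gives (i) and (ii).

*Proof of* (iii). Write an arbitrary decision as $t=-x_\infty+\varepsilon\tau$, so that
$$z_b-t=x_b+\varepsilon\big((c_b+\kappa)n_b-\tau\big).\tag{3}$$
Let $\delta\le\varepsilon\kappa$. If $|z'-z_b|\le\delta$ and $z'\in t+K$, then $\langle n_b,z'-t-x_b\rangle\le0$, and (3) gives $\tau\in H_b$.

It follows that $w(t,z_b')\ge1$ whenever $\tau\notin H_b$. It also follows that $\tau\in H_a$ for the decisions $t$ considered in (iii). With $q$ as in lemma 5.1, these decisions satisfy
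$$W\sum_{b>q}\mu_b\,w(t,z_b')\ge\Lambda_q(\tau)\ge\Lambda_q(\tau_a)+m^{-2}.$$

Now put $\tau=\tau_a$ in (3). If $\tau_a\in H_b$, then $z_b-t_a$ is interior to $K$ for small $\varepsilon$, because $x_b$ is regular. In every case $\|z_b-t_a\|_K\to1$ as $\varepsilon\to0$. Taking first $\varepsilon$ and then $\delta$ small, we obtain for all $a\in I$ and all $b$ that $w(t_a,z_b')=0$ if $\tau_a\in H_b$, and $w(t_a,z'_b)\le1+1/(4m^3)$ otherwise. Since $\Lambda_q(\tau_a)\le2m$,
$$W\sum_{b>q}\mu_b\,w(t_a,z_b')\le\Lambda_q(\tau_a)+\tfrac12m^{-2}.$$
Thus (iii) holds with $\eta=1/(2m^2W)$. ∎

The conclusions of the lemma persist when $\delta$ is decreased. They also persist, with $\delta$ halved, under any sufficiently small displacement of the $z_b$.

**Example 3.** The factor $\nu$ in theorem 3.1 has the right order. Let $K$ be a regular polygon with $\nu=4(m+1)$ sides, and take the zero-one loss. Two perpendicular normals $v_1,v_2$ and the $m$ normals strictly between $-v_1$ and $-v_2$ satisfy (2). Construct $z_b$ and $\mu_b$ as above, let $\theta=z_b$ with probability $\mu_b$, and let $\mathfrak A_q$ be generated by $\min(b,q+1)$.

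The decision attached to $G_{11}$ shows that $r_0\le2m/W$. By (iii), the probability that the Bayes region ever misses $\theta$ is at least $\sum_{a\in I}\mu_a\ge(m^2-m)/W$. The ratio is at least $\nu/8-1$.

## 6. Necessary and sufficient conditions for consistency

We first combine independent copies of the configuration of lemma 5.2 into one model. The general plan, of turning the failure of a maximal inequality into almost sure divergence by independent repetition, is an old one; see Burkholder [4].

**Theorem 6.1:** *Let $w$ be a distance loss with $s_0>0$ and $\ell(s_0+)>0$, and suppose that $K$ is not a polytope. There exist a $\sigma$-compact set $\Theta\subset\mathbb R^d$, a prior $\lambda$ on $\Theta$, and an identifiable model in which the $P^1_\theta$ are carried by one countable subset of $\mathbb R^d$ and $P^1_\theta$ has mean $\theta$, with the following properties. Bayes procedures exist, and for every $\theta\in\Theta$:*

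(i) *the posterior probability of each neighborhood of $\theta$ tends to one a.e. $(P_\theta)$;*

(ii) *every sequence of Bayes procedures satisfies*
$$\limsup_{n\to\infty}P_\theta\{\theta\notin\beta_n+s_0K\}=1,$$
*and consequently $w(\beta_n,\theta)\ge\ell(s_0+)$ infinitely often a.e. $(P_\theta)$.*

*Proof:* Rescaling $K$ and $\ell$, assume that $s_0=1$ and $\ell(1+)=1$.

*The prior.* For $k=1,2,\dots$ in turn, apply lemma 5.2 with a number $\alpha_k$ to obtain $z^k_a,\mu^k_a,M_k,I_k,\delta_k,\eta_k$. Displace the $z_a^k$ slightly so that the finitely many sums $z^1_{a_1}+\dots+z^k_{a_k}$ are all different. Then decrease $\delta_k$ so that these sums are more than $2\delta_k$ apart. The $\alpha_k$ are chosen so that $\alpha_k\le2^{-k}$ and
$$\alpha_k\le2^{-k}\min\big(\delta_j,\ \eta_j/(2\bar\ell)\big)\qquad\text{for all }j<k.$$
With $\sigma_k=\sum_{j>k}\alpha_j$ this gives, for $k\ge1$,
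$$\sigma_k\le2^{-k},\qquad\sigma_k\le\delta_k,\qquad\bar\ell\,\sigma_k\le\eta_k/4.\tag{4}$$

Let $a_1,a_2,\dots$ be independent indices with distributions $\mu^1,\mu^2,\dots$. Let $\Omega$ be the set of sequences with $a_k\in I_k$ for all large $k$. It has probability one by the Borel–Cantelli lemma. On $\Omega$ put
$$\theta=\sum_{k=1}^\infty z^k_{a_k},\qquad\theta_k=\sum_{j\le k}z^j_{a_j}.$$

If $a_j\in I_j$ for all $j>k$, then $|\theta-\theta_k|\le\sigma_k\le\delta_k$. By the separation of the partial sums, different sequences in $\Omega$ give different values of $\theta$. Moreover, $\Omega$ is a countable union of compact sets on each of which the map is continuous. So its image $\Theta$ is $\sigma$-compact, and each $a_k$ is a Borel function of $\theta$. Let $\lambda$ be the distribution of $\theta$. Note that
$$\lambda\{|\theta-\theta_k|\le\sigma_k\}\ge1-\sigma_k,\tag{5}$$
and that $\theta-\theta_k$ is independent of $a_1,\dots,a_k$.

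*The model.* Number the pairs $(k,q)$, $1\le q<M_k$, in lexicographic order as $h=1,2,\dots$. Let $\Pi_h$ be the partition of $\Theta$ according to the values of
$$a_1,\ \dots,\ a_{k-1},\ \min(a_k,q+1).$$
Each partition refines the one before, and all cells have positive measure. Write $A_h(\theta)$ for the cell of $\Pi_h$ containing $\theta$.

Let $p_h=c\,2^{-h^2}$, with $c$ such that $\sum p_h=1$. Put $g_0=0$ and $\theta_0=0$. Choose successively functions $g_h:\Theta\to\mathbb R^d$, constant on the cells of $\Pi_h$, with $|g_h(\theta)-\theta_{k-1}|\le2^{-h}$, in such a way that the values of
$$\varphi_h=(g_h-g_{h-1})/p_h$$
are different for different pairs consisting of an index $h$ and a cell of $\Pi_h$. This is possible because only finitely many coincidences must be avoided at each step.

Let $P^1_\theta$ put mass $p_h$ at $\varphi_h(\theta)$ for each $h$. Then
$$\sum_hp_h|\varphi_h(\theta)|\le2+\sum_k|z_{a_k}^k|<\infty,\qquad\sum_hp_h\varphi_h(\theta)=\lim_hg_h(\theta)=\theta.$$
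So $P^1_\theta$ has mean $\theta$, and A 1 holds.

An observation discloses exactly an index $h$, whose distribution does not depend on $\theta$, and the cell $A_h(\theta)$. If $J_n$ is the greatest index among the first $n$ observations, the posterior is therefore $\lambda(\,\cdot\mid A_{J_n}(\theta))$.

The posterior expected loss is lower semicontinuous in $t$, is at most $\bar\ell$, and tends to $\bar\ell$ at infinity. It therefore attains its minimum. As the sample space is countable, Bayes procedures exist. Every sample which is possible under some $\theta$ has positive marginal probability, so a Bayes procedure must choose a minimizer at every such sample.

For the rest of the proof fix $\theta\in\Theta$. Consider only those $k$ so large that $a_j(\theta)\in I_j$ for all $j\ge k$.

*Proof of* (i). Let $h$ correspond to $(k,q)$, and let $\theta'$ have the distribution $\lambda(\,\cdot\mid A_h(\theta))$. Its first $k-1$ indices are those of $\theta$. Its $k$-th index either equals $a_k(\theta)$ or has the distribution $\mu^k$ conditioned to exceed $q$.

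By (i) and (ii) of lemma 5.2, and by (5), we have $|\theta'-\theta_{k-1}|\le\sigma_{k-1}$ with probability at least $1-\sigma_{k-1}$. Also $|\theta-\theta_{k-1}|\le\sigma_{k-1}$. Since $J_n\to\infty$ almost surely, (i) follows.

*Proof of* (ii). Put $a=a_k(\theta)\in I_k$. Take $q<a$ and $t_a$ from (iii) of lemma 5.2 at stage $k$, and let $h$ correspond to $(k,q)$.

When $J_n=h$, the posterior is the distribution of $\theta_{k-1}+z^k_b+\zeta$. Here $b$ has the distribution $\mu^k$ conditioned on $b>q$, and $\zeta$ is independent of $b$. By (4) and (5), $|\zeta|\le\delta_k$ with probability at least $1-\sigma_k$.

Suppose that the decision $\theta_{k-1}+t$ covers the true value, that is, $\theta-\theta_{k-1}\in t+K$. Then $t+K$ contains a point within $\delta_k$ of $z^k_a$. Subtract the posterior expected loss of $\theta_{k-1}+t_a$ from that of $\theta_{k-1}+t$. Up to a positive factor, the difference is
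$$E_\zeta\sum_{b>q}\mu_b^k\,[\,w(t,z_b^k+\zeta)-w(t_a,z^k_b+\zeta)\,]\ \ge\ (1-\sigma_k)\eta_k-\bar\ell\,\sigma_k\ \ge\ \eta_k/4>0.$$
So no decision which covers $\theta$ is a minimizer, and $\theta\notin\beta_n+K$ whenever $J_n=h$.

Finally, for $n=2^{h^2+h}$,
$$P_\theta\{J_n\ne h\}\le(1-p_h)^n+n\sum_{j>h}p_j\le\exp(-c\,2^h)+c\,2^{-h}.$$
There is such an $h$ for every large $k$, so the upper limit in (ii) is one. The probability of infinitely many misses is at least this upper limit. ∎

In this model the sample mean $\bar Z_n$ converges to $\theta$ by the strong law of large numbers. Hence, at every $\theta$, the region $\bar Z_n+s_0K$ almost surely misses only finitely often. The Bayes region has at least as great an average coverage for each $n$, and yet it misses infinitely often at every $\theta$. The theorem also shows that when Schwartz's condition (iii) is removed, the conclusion of her lemma 4.2 can fail at all parameter values at once.

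**Theorem 6.2:** *A distance loss $\ell(\|\theta-t\|_K)$ has the Doob property if and only if either $\ell(s_0+)=0$, or $s_0>0$ and $K$ is a polytope.*

*Proof:* In both of the cases listed, $\ell(0+)=0$. If $\ell(s_0+)=0$, then (i) of theorem 4.2 gives $w(\beta_n,\theta)\to0$ a.e. $(P)$. If $\ell(s_0+)>0$, $s_0>0$ and $K$ is a polytope, (ii) of that theorem gives the same conclusion.

Two cases remain, both with $\ell(s_0+)>0$. If $s_0>0$ and $K$ is not a polytope, theorem 6.1 applies. If $s_0=0$, let $\lambda$ be uniform on a segment identified with $[0,1]$, and let the observations be Bernoulli with mean $\theta$. Bayes procedures exist as before, and together they take only countably many values. For every $\theta$ outside this countable set, the loss is at least $\ell(0+)>0$ for all $n$. ∎

**Corollary to theorem 6.2:** *Let $K$ be a convex body in $\mathbb R^d$. In order that, for every identifiable model and every prior, the most probable translates of $K$ contain $\theta$ for all large $n$ a.e. $(P)$, it is necessary and sufficient that $K$ be a polytope. In particular, this holds for Euclidean balls only when $d=1$.*

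Slow learning is essential in theorem 6.1. If $\sum r_n<\infty$, then $E\sum w(\beta_n,\theta)<\infty$, and the Bayes procedures are strongly consistent a.e. $(\lambda)$ for any loss. This covers, for example, normal observations with mean $\theta$ and identity covariance when $s_0>0$, since the risk of the sample mean is then exponentially small. We have not determined the answer for nonconvex regions, or for general quasi-convex losses in more than one dimension.
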